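# Uniform Consistency of Depth for Curve Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafaye de Micheaux, Mozharovskyi and Vimond (2021) carried Tukey's halfspace depth over to unparameterized curves, and stated that the sample depth of a fixed curve converges in probability. We study almost sure convergence, uniformly over all rectifiable curves, and find that it depends on the dimension. In the plane it holds for every distribution. In dimension three it holds if the random curve spends no length on the boundary of its convex support. From dimension four on it can fail for random segments that never touch this boundary. For curves avoiding the boundary, we give a necessary and sufficient condition in every dimension. We also obtain finite-sample bounds with optimal exponents. Finally, we show that the original statement needs an extra hypothesis in dimension three and higher, and we supply one. All proofs are in the Supplementary Materials below.

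## 1 Introduction

We study how well the depth of a curve can be estimated from a sample of curves. The halfspace depth of a point (Tukey, 1975) is the smallest probability of a closed halfspace containing it. Its sample version is strongly consistent, uniformly over all points and for every distribution (Donoho and Gasko, 1992). Integrated functional depths inherit such properties from their finite-dimensional ingredients (Nagy et al., 2016), whereas other infinite-dimensional depths can be inconsistent (Kuelbs and Zinn, 2013).

For data such as brain fibers or handwriting, Lafaye de Micheaux et al. (2021), hereafter LMV, introduced a depth that does not depend on any parametrization. Their main theorem (Theorem 3.1 in the arXiv version of February 2020) asserts convergence in probability of the sample depth of one fixed curve. Durocher et al. (2023) and Wang et al. (2026) have since proposed other depths for planar curves. We know of no stronger consistency result for the depth of LMV.

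A statement about a fixed curve does not cover the usual applications. Ranks, outliers and deepest curves all require the depth of curves that depend on the sample. Uniform consistency covers these uses, but it does not follow from the Glivenko–Cantelli property of halfspaces. The curve depth involves ratios of halfspace probabilities, and the denominators can be arbitrarily small.

We control these ratios through a capacity of the set of points of low Tukey depth. In convex geometry this set is called the wet part. Economic coverings of it by halfspaces are due to Bárány and Larman (1988) for convex bodies, and to Pafis (2026) for log-concave measures. Bárány et al. (2020) studied it for arbitrary measures. Our argument in dimension three adapts the analysis of randomized incremental convex hulls (Clarkson and Shor, 1989; Seidel, 1993). The planar case rests on a covering argument along the boundary of the support.

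Section 2 recalls the model and defines the capacity. Section 3 states the theorems. Section 4 gives three examples that show their limits, and Section 5 concludes.

## 2 The Statistical Model and the Curve Depth

### 2.1 Population and Sample Versions

Let $\mathfrak C_L$ be the space of unparameterized curves in $\mathbb R^d$ of finite positive length. A curve $\mathcal C$ has a locus $S_{\mathcal C}$ and a constant-speed parametrization $\beta_{\mathcal C}:[0,1]\to\mathbb R^d$. Its arc-length measure $\mu_{\mathcal C}$ is the image of Lebesgue measure under $\beta_{\mathcal C}$. By the area formula, $\mu_{\mathcal C}$ is absolutely continuous with respect to one-dimensional Hausdorff measure. The non-atomicity assumptions of LMV therefore always hold.

Let $\mathcal X,\mathcal X_1,\mathcal X_2,\dots$ be i.i.d. curves with an arbitrary law $P$ on $\mathfrak C_L$, and put
$$Q=Q_P=\mathbb E\,\mu_{\mathcal X},\qquad Q_n=\frac1n\sum_{i=1}^n\mu_{\mathcal X_i}.$$
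For a unit vector $u$, write $H_{u,x}=\{y:u^\top y\ge u^\top x\}$.

**Definition 2.1 (LMV).** For non-atomic probability measures $R$ and $\mu$, let
$$D(x|R,\mu)=\inf_{u}\frac{R(H_{u,x})}{\mu(H_{u,x})},$$
where $0/0=0$ and $a/0=+\infty$ for $a>0$. The population and sample curve depths are
$$D(\mathcal C|P)=\int D(x|Q,\mu_{\mathcal C})\,d\mu_{\mathcal C}(x),\qquad D_n(\mathcal C)=\int D(x|Q_n,\mu_{\mathcal C})\,d\mu_{\mathcal C}(x).$$

The integrands are at most $1$, because some hyperplane through $x$ is null for both measures. They are universally measurable, because their strict sublevel sets are projections of Borel sets. Our object is the uniform error
$$\Delta_n=\sup_{\mathcal C\in\mathfrak C_L}|D_n(\mathcal C)-D(\mathcal C|P)|.$$
Expectations and probabilities involving $\Delta_n$ are outer ones.

### 2.2 The Halfspace Capacity

Let $K$ be the closed convex hull of the support of $Q$, and $\operatorname{ri}K$ its relative interior. Let $h(x)=\inf_uQ(H_{u,x})$ be the Tukey depth, and let $W_t=\{h<t\}$.

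We use the following standard facts. The sets $\{h\ge t\}$ are closed and convex, and $h\le1/2$. The function $h$ vanishes outside $K$, and is bounded away from zero on compact subsets of $\operatorname{ri}K$. In particular,
$$h_0=\sup\{t:\{h\ge t\}\text{ has an interior point in the affine hull of }K\}>0.$$

**Definition 2.2.** For finite measures, write $\nu\preceq R$ if $\nu(H)\le R(H)$ for every closed halfspace $H$. The *halfspace capacity* of a Borel set $A$ is
$$\kappa_R(A)=\sup\{\nu(A):\nu\preceq R\}.$$
We put $\kappa(t)=\kappa_Q(W_t)$ and $\kappa_0=\lim_{t\downarrow0}\kappa(t)$.

The relation $\nu\preceq R$ extends to open halfspaces. Hence, if $R$ is carried by $K$, so is $\nu$, and
$$R(A)\le\kappa_R(A)\le\sum_iR(G_i)\tag{2.1}$$
for every countable cover of $A\cap K$ by open or closed halfspaces $G_i$.

## 3 Consistency of the Curve Depth

### 3.1 Uniform Consistency

**Theorem 3.1.** We have $\Delta_n\to0$ almost surely in each of the following cases.

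(a) $d\le2$, with no assumption on $P$.

(b) $d=3$ and $Q\{h=0\}=0$. This holds if $Q(\operatorname{ri}K)=1$.

(c) $d$ is arbitrary and $\kappa_0=0$. This holds if $K=\mathbb R^d$, or if $Q$ has a bounded density and bounded support.

In these cases the depths of the observed curves are consistent simultaneously. Moreover, the population depth of a deepest observed curve is at least $\max_{i\le n}D(\mathcal X_i|P)-2\Delta_n$. It therefore tends almost surely to the essential supremum of $D(\mathcal X|P)$.

The capacity also bounds the error from below. Let $\widehat K_n$ be the convex hull of the loci of $\mathcal X_1,\dots,\mathcal X_n$.

**Theorem 3.2.** For every $P$ and every sample,
$$\Delta_n\ge\min\{h_0,\ \kappa_Q(\mathbb R^d\setminus\widehat K_n)\}.$$
If $S_{\mathcal X}\subset\operatorname{ri}K$ almost surely, then almost surely $\Delta_n\ge\min\{h_0,\kappa_0\}$ for all $n$. In that case the following are equivalent:

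1. $\Delta_n\to0$ almost surely;
2. $\Delta_n\to0$ in probability;
3. $\kappa_0=0$.

### 3.2 A Fixed Curve

For $d\ge3$, the first example of Section 4 shows that even a fixed curve requires a hypothesis. Let
$$N=\{x: h(x)=0\text{ and }Q(H_{u,x})>0\text{ for all }u\}.$$
This is a subset of $\partial K$. It is empty if $Q$ charges no supporting hyperplane of $K$.

**Theorem 3.3.** In any dimension, if $\mu_{\mathcal C}(N)=0$, then $D_n(\mathcal C)\to D(\mathcal C|P)$ almost surely.

### 3.3 Rates of Convergence

Let $\phi(s)=s\log(e/s)$, with $\phi(0)=0$. This function is continuous, increasing and concave on $[0,1]$. Constants $c_d$ depend only on $d$ and may change from line to line.

**Theorem 3.4.** Let $n\ge2$.

(a) For every $P$,
$$\mathbb E\Delta_n\le\frac{c_d}{\sqrt n}\int_{(\log n)/n}^1\phi(\kappa(t))\sqrt{\log(e/t)}\;\frac{dt}{t^{3/2}}.$$

(b) Let $M_n(Q)$ be the supremum of $\mathbb E\Delta_n$ over all laws $P'$ with $Q_{P'}=Q$. Then
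$$M_n(Q)\ge \tfrac14h_0\,\kappa(1/n).$$
If $d\ge2$ and $Q$ has a density, then also $M_n(Q)\ge c\,n^{-1/2}$ for some $c=c(Q)>0$.

Thus, if $d\ge2$, $Q$ has a density and $\kappa(t)$ has order $t^\alpha$, then $M_n(Q)$ has order $n^{-\min(\alpha,1/2)}$. This is exact for $\alpha>1/2$, and holds up to a power of $\log n$ otherwise.

**Corollary 3.5.** Suppose that the density of $Q$ lies between two positive multiples of a log-concave density. Then
$$\mathbb E\Delta_n=\begin{cases}O(n^{-1/2}),&d\le2,\\ O\big(n^{-1/2}(\log n)^{5/2}\big),&d=3,\\ O\big(n^{-2/(d+1)}(\log n)^{(d+3)/(d+1)}\big),&d\ge4,\end{cases}$$
and the same bounds hold for $M_n(Q)$. For $d\ge2$ and $Q$ uniform on a ball, the powers of $n$ in the bounds for $M_n(Q)$ are optimal.

## 4 Examples

**A circle under a tripod: inconsistency at a fixed curve for $d\ge3$.** We work in $\mathbb R^3\subset\mathbb R^d$. In the plane $y_3=0$, take the unit circle and a triangle $a_1a_2a_3$ containing it in its interior. Let $e_3=(0,0,1)$ and fix $\varepsilon\in(0,1/2)$. The curve $\mathcal C$ winds many times around the circle and then follows the polygonal path
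$$(1,0,0)\to e_3\to a_1\to e_3\to a_2\to e_3\to a_3.$$
We use enough turns for the circle to carry a fraction at least $1-\varepsilon$ of the length.

Keep the circular part as one piece. Cut the rest, apart from its contacts with the plane, into countably many closed arcs contained in $\{y_3>0\}$. Let $P$ select a piece with probability proportional to its length. Then $Q=\mu_{\mathcal C}$.

Let $x$ be on the circle. Each $H_{u,x}$ either contains the circle or has some $a_i$ in its interior. It therefore has positive mass, and $D(x|Q,\mu_{\mathcal C})=1$.

In a finite sample, the observed arcs stay at positive distance from the plane. For large $M$, the halfspace $\{y:x^\top y-My_3\ge1\}$ meets the observed curves at most in $x$. Thus $D(x|Q_n,\mu_{\mathcal C})=0$, and
$$D(\mathcal C|P)\ge1-\varepsilon,\qquad D_n(\mathcal C)\le\varepsilon\quad\text{for every }n.$$

All the hypotheses of Theorem 3.1 of LMV hold here, so that theorem fails as stated for $d\ge3$. The convention $0/0=0$ plays no role, since the denominators above are positive. The proof in LMV applies a bound for $mn$ independent points to $m$ Monte Carlo points on each of $n$ curves, although points on the same curve are dependent.

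**Great circles: pointwise but not uniform consistency for $d=3$.** Let $\mathcal X$ be a uniformly random great circle of the unit sphere. Then $Q$ is uniform on the sphere, $N=\emptyset$ and $h_0=1/2$. Theorem 3.3 applies to every curve. However, $Q(\widehat K_n)=0$, so Theorem 3.2 gives $\Delta_n\ge1/2$ for all $n$.

**Random segments: Theorem 3.1(b) fails for $d\ge4$.** We start from two orthogonal circles, which Bárány et al. (2020) used to obtain random polytopes with quadratically many edges. In $\mathbb R^2\times\mathbb R^2\times\mathbb R^{d-4}$, let $K=\{|x|+|y|+|z|\le1\}$. Take the following independent variables:

- $V$ is uniform on the union of the unit circles of the $x$-plane and the $y$-plane;
- $\xi\in(0,1)$ satisfies $\mathbb P(\xi\le s)=\sqrt s$;
- $U_1$ and $U_2$ are uniform on $K$.

Let $\mathcal X$ be the segment with endpoints $(1-\xi)V+\xi U_i$, $i=1,2$. These endpoints have a joint density, and the segment lies in the interior of $K$. The measure $Q$ is the law of $(1-\xi)V+\xi U$, with $U$ uniform on $[U_1,U_2]$. It is symmetric and absolutely continuous, with support $K$. Hence $h_0=1/2$ and $h=0$ on $\partial K$.

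Let $\nu$ be uniform on the torus $\{|x|=|y|=1/2,\ z=0\}\subset\partial K$. We show that $\nu/36\preceq Q$.

A halfspace containing $0$ has $Q$-mass at least $1/2$. Any other closed halfspace has the form $H=\{p^\top x+q^\top y+w^\top z\ge1\}$. By symmetry assume $|q|\le|p|$, and write $|p|=1+\tau$. If $\tau\le0$, then $\nu(H)=0$. Otherwise put $\sigma=\min(\tau,1)$.

Suppose $\tau<1$, and take a point of the torus in $H$. The angle between $x$ and $p$, and the angle between $y$ and $q$, both have cosine at least $(1-\tau)/(1+\tau)\ge1-2\tau$. Both are therefore at most $\pi\sqrt\tau$. Thus $\nu(H)\le\sigma$, a bound which is trivial for $\tau\ge1$.

Now suppose that $V$ lies on the first circle within an angle $\sqrt{\sigma/2}$ of $p$, that $\xi\le\sigma/4$, and that the linear form defining $H$ is nonnegative at $U$. Its value at $(1-\xi)V+\xi U$ is then at least $(1+\sigma)(1-\sigma/4)^2\ge1$. Therefore
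$$Q(H)\ge\frac{\sqrt{\sigma/2}}{2\pi}\cdot\frac{\sqrt\sigma}2\cdot\frac12\ge\frac\sigma{36}.$$
It follows that $\kappa_0\ge1/36$. By Theorem 3.2, almost surely $\Delta_n\ge1/36$ for all $n$.

## 5 Concluding Remarks

For planar data, the curve depth is uniformly strongly consistent without any assumption. In higher dimensions, the halfspace capacity of the wet part governs both consistency and rates. Three questions remain open. We do not know the exact logarithmic factors in Corollary 3.5 for $d\ge3$. We have no necessary and sufficient condition for $d\ge3$ when the random curve may touch the boundary of $K$. Finally, the curves used to prove Theorem 3.2 retrace themselves many times, and faster rates may hold over classes of more regular curves.

# Supplementary Materials

## A Preliminary Results

The ratio in Definition 2.1, with its conventions, is nondecreasing and positively homogeneous in the numerator. Hence, if $|R(H_{u,x})-Q(H_{u,x})|\le\rho\,Q(H_{u,x})$ for all $u$, then
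$$|D(x|R,\mu)-D(x|Q,\mu)|\le\rho\,D(x|Q,\mu)\le\rho.\tag{A.1}$$

Let $T_i$ be i.i.d. uniform on $[0,1]$, independent of the curves, and put $Y_i=\beta_{\mathcal X_i}(T_i)$. The $Y_i$ are i.i.d. with law $Q$. Let $\widehat Q_n$ be their empirical measure. With $H$ ranging over closed halfspaces, define
$$\epsilon_n=\sup_H|Q_n(H)-Q(H)|,\qquad r_n(t)=\sup_{Q(H)\ge t}\frac{|Q_n(H)-Q(H)|}{Q(H)}.$$
Open halfspaces give the same value of $\epsilon_n$.

**Lemma A.1.** Almost surely $\epsilon_n\to0$. For $n\ge2$ and $(\log n)/n\le t\le1$,
$$\mathbb E\,r_n(t)\le c_d\sqrt{\log(e/t)/(nt)}.$$

*Proof.* We have $Q_n(H)=\mathbb E[\widehat Q_n(H)\mid\mathcal X_1,\mathcal X_2,\dots]$. By Jensen's inequality and conditional bounded convergence, it suffices to prove both claims for $\widehat Q_n$. The first is then the Glivenko–Cantelli theorem for halfspaces.

For the second, the local maximal inequality for VC classes (Giné and Koltchinskii, 2006) gives, for $0<s\le1$,
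$$\mathbb E\sup_{Q(H)\le s}|\widehat Q_n(H)-Q(H)|\le c_d\Big(\sqrt{\frac{s\log(e/s)}n}+\frac{\log(e/s)}n\Big).$$
For $s\ge(\log n)/n$, the second term is at most a constant times the first. Apply this to the classes $2^kt\le Q(H)\le\min(2^{k+1}t,1)$, divide by $2^kt$, and sum over $k\ge0$. ∎

**Lemma A.2.** For non-atomic probability measures $R,\mu$ and a Borel set $A$,
$$\int_AD(x|R,\mu)\,d\mu(x)\le\phi(\kappa_R(A)).$$

*Proof.* For $\eta\in(0,1)$, let $B=\{x:D(x|R,\mu)\ge\eta\}$. We claim that $\eta\,\mu|_B\preceq R$.

Let $H$ be a closed halfspace with inner normal $u$ that meets $B$. Choose $x_k\in B\cap H$ such that $u^\top x_k$ decreases to $\inf_{B\cap H}u^\top x$, taking a constant sequence if the infimum is attained. The halfspaces $H_{u,x_k}\subset H$ increase and cover $B\cap H$. Since
$$\eta\,\mu(H_{u,x_k})\le R(H_{u,x_k})\le R(H),$$
the claim follows.

Thus $\mu(A\cap B)\le\min\{1,\kappa_R(A)/\eta\}$. Integrate over $\eta\in(0,1)$. ∎

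**Lemma A.3.** For a fixed Borel set $A$, we have $\mathbb E\,\kappa_{Q_n}(A)\le\kappa_Q(A)$, and almost surely $\limsup_n\kappa_{Q_n}(A)\le\kappa_Q(A)$.

*Proof.* The relation $\nu\preceq R$ holds if and only if $\nu(G)\le R(\overline G)$ for all open halfspaces $G$. It is therefore closed under weak convergence. The map $\nu\mapsto\nu(A)$ is Borel.

By the Jankov–von Neumann selection theorem (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50), $R\mapsto\kappa_R(A)$ is universally measurable. Moreover, for each $\varepsilon>0$ there is a universally measurable choice $\nu_R\preceq R$ with $\nu_R(A)\ge\kappa_R(A)-\varepsilon$. Since $\mathbb E\,\nu_{Q_n}\preceq Q$, the first claim follows.

The capacity is superadditive and positively homogeneous in $R$. So $n\,\kappa_{Q_n}(A)$ is a superadditive process over an i.i.d. sequence, with values in $[0,n]$. By the theorem of Kingman (1968), $\kappa_{Q_n}(A)$ converges almost surely to $\lim_n\mathbb E\,\kappa_{Q_n}(A)$. ∎

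We also use the following known result. It is due to Bárány and Larman (1988) for uniform distributions on convex bodies, and to Pafis (2026, Theorems 1.2 and 1.5) in general.

**Cap covering theorem.** Let $\gamma$ have a log-concave density and Tukey depth $h_\gamma$. For all small $s>0$, the set $\{h_\gamma\le s\}$ is covered by finitely many halfspaces whose $\gamma$-masses sum to at most $c_ds^{2/(d+1)}$.

## B Proof of Theorem 3.1

### B.1 Case (c)

Apply (A.1) outside $W_t$ and Lemma A.2 on $W_t$. This gives
$$\Delta_n\le\epsilon_n/t+\phi(\kappa(t))+\phi(\kappa_{Q_n}(W_t)).$$
By Lemmas A.1 and A.3, $\limsup_n\Delta_n\le2\phi(\kappa(t))$ almost surely. Let $t\downarrow0$ along a sequence.

If $K=\mathbb R^d$, then $W_t$ avoids any given cube $[-r,r]^d$ for small $t$. The complement of the cube is covered by $2d$ halfspaces whose masses tend to $0$ as $r\to\infty$. So $\kappa_0=0$ by (2.1).

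If $Q$ has a bounded density and bounded support, let $\gamma$ be uniform on $K$. Then $Q\le b\gamma$ for some $b$. For $s>0$, the set $\{h_\gamma\ge s\}$ is a compact subset of the interior of $K$. Hence $W_t\subset\{h_\gamma\le s\}$ for small $t$. The cap covering theorem and (2.1) give $\kappa_0\le b\,c_ds^{2/(d+1)}$ for all small $s$, so $\kappa_0=0$.

### B.2 Case (b)

This case follows from (c) and the next lemma.

**Lemma B.1.** If $d\le3$, then $\kappa_0\le16\,Q\{h=0\}$.

*Proof.* We work in the affine hull of $K$. Put
$$\Pi_j=\operatorname{conv}(Y_1,\dots,Y_j),\qquad m_j=\mathbb P(Y_{j+1}\notin\Pi_j).$$
The sequence $m_j$ is nonincreasing. If $h(x)>0$ and $x\notin\Pi_j$, then $\sup_H|\widehat Q_j(H)-Q(H)|\ge h(x)$. Hence $\lim_jm_j\le Q\{h=0\}$.

The $Y_i$ are almost surely distinct. By exchangeability, the mean number of vertices of $\Pi_j$ is $jm_{j-1}$ (Efron, 1965).

Let $\Omega_j$ be the event that $\Pi_j$ has the same dimension as $K$. These events increase, and $\mathbb P(\Omega_j)\to1$. On $\Omega_j$, define:

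- $F_j$, the number of facets of $\Pi_j$;
- $I_j$, the number of facets having $Y_j$ as a vertex;
- $N_j$, the number of facets whose open outer halfspace contains $Y_{j+1}$.

Set all three to $0$ off $\Omega_j$. By Euler's formula, a polytope of dimension at most three with $v$ vertices has at most $2v$ facets and at most $6v$ vertex–facet incidences. Exchangeability then gives
$$\mathbb EF_j\le2jm_{j-1},\qquad\mathbb EI_j\le6m_{j-1}.$$

Fix $k\ge2$ and work on $\Omega_k$. A facet hyperplane counted by $N_j$ supports no later polytope. For $j>k$, a facet of $\Pi_j$ that does not have $Y_j$ as a vertex is a facet of $\Pi_{j-1}$. Therefore
$$\sum_{j=k}^{2k-1}N_j\le F_k+\sum_{j=k+1}^{2k-1}I_j.$$

Let $\nu\preceq Q$. The open outer halfspaces of the facets cover the complement of $\Pi_j$. So on $\Omega_k$, for $k\le j<2k$,
$$\nu(\Pi_{2k}^c)\le\nu(\Pi_j^c)\le\mathbb E[N_j\mid Y_1,\dots,Y_j].$$
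Summing over $j$ and taking expectations yields
$$\mathbb E[\mathbf 1_{\Omega_k}\nu(\Pi_{2k}^c)]\le8m_{k-1}.$$

A point $x\in W_{1/(8k)}$ lies in a halfspace of mass less than $1/(8k)$, so $\mathbb P(x\in\Pi_{2k})\le1/4$. For large $k$ we also have $\mathbb P(\Omega_k^c)\le1/4$. By Fubini's theorem, $\nu(W_{1/(8k)})\le16m_{k-1}$. Take the supremum over $\nu$ and let $k\to\infty$. ∎

### B.3 Case (a)

On any line, $Q$-almost every point splits the line into two half-lines of positive mass. Such a point has $h>0$, because every closed halfspace containing it contains one of these half-lines. Hence $Q\{h=0\}=0$ if $d=1$, or if $d=2$ and $\partial K$ lies in the union of two lines. Lemma B.1 and case (c) settle these situations.

We may thus assume that $d=2$ and that $K$ has interior points and contains no line.

The restrictions $\mu_{\mathcal X_i}|_{\partial K}$ have densities with respect to length on $\partial K$. These densities are bounded i.i.d. elements of a separable $L^1$ space. The strong law in that space and Lemma A.1 show that, almost surely, all $Q_n$ are carried by $K$ and
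$$\epsilon_n\to0,\qquad|Q_n-Q|(\partial K)\to0,\tag{B.1}$$
where $|\cdot|$ denotes the total variation measure. The rest of the proof is deterministic.

Fix $\rho\in(0,1)$ and put $R_n=Q+Q_n$. Call an open halfplane $G$ *bad* (at stage $n$) if $|Q_n(G)-Q(G)|>\rho\,Q(G)$. A bad halfplane satisfies
$$Q(G)<\epsilon_n/\rho,\qquad 0<R_n(G)\le(3/\rho)\,|Q_n-Q|(G).\tag{B.2}$$
Let $E_n$ be the union of the bad halfplanes.

Each $H_{u,x}$ is a decreasing intersection of open halfplanes containing $x$. So (A.1) applies with $R=Q_n$ at every $x\notin E_n$. With Lemma A.2, this gives
$$\Delta_n\le\rho+\phi\big(\min\{1,\kappa_{R_n}(E_n)\}\big).$$
As $\rho$ is arbitrary, it suffices to prove the following lemma.

**Lemma B.2.** Under (B.1), $\kappa_{R_n}(E_n)\to0$.

*Proof.* We first reduce to compact $K$. Translate so that $0\in K$. Since $K$ contains no line, some affine function $\ell$ satisfies $\ell(y)\ge1+|y|$ on $K$. The projective map $y\mapsto y/\ell(y)$ sends $K$ to a bounded convex set. It preserves the interior of $K$ and the nontrivial traces of halfplanes on $K$. It therefore preserves (B.1), badness and $\preceq$, and the boundary points added by taking the closure carry no mass. So we assume that $K$ is compact.

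We use two elementary facts.

- **(F1)** For a halfplane $G$, we have $G\cap K=\operatorname{conv}(G\cap\partial K)$. To see this, use chords parallel to $\partial G$.
- **(F2)** Suppose that all but finitely many points of $\partial K$ lie in at most $m$ members of a family of halfplanes. Then each interior point lies in at most $2m$ members. Indeed, a halfplane containing the point contains an endpoint of any chord through it.

*1. The discrepancy on $E_n$ vanishes.* Put $\lambda_n=|Q_n-Q|(E_n)$. Let $O$ be a nonempty open set with closure in $\operatorname{int}K$. By (B.2), $E_n\subset W_{\epsilon_n/\rho}$, so $E_n$ misses $O$ for large $n$.

By (B.1) and the Cramér–Wold theorem, $Q_n\to Q$ weakly. Also $Q_n(\operatorname{int}K)\to Q(\operatorname{int}K)$. Hence
$$\limsup_n\lambda_n\le\limsup_nR_n(\operatorname{int}K\setminus O)\le2Q(\operatorname{int}K\setminus O).$$
Letting $O$ increase to $\operatorname{int}K$ gives $\lambda_n\to0$.

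*2. Finitely many caps contain all the bad caps.* Fix $\eta>0$. Choose a polygon $\Pi$, whose vertices are extreme points of $K$, such that $Q(\operatorname{int}K\setminus\operatorname{int}\Pi)<\eta$. Let $H_1,\dots,H_k$ be the closed outer halfplanes of its sides.

Their traces on $\partial K$ are the closed arcs between consecutive vertices. Every proper face of $K$ lies in one of these arcs, because no vertex is interior to an edge of $K$. By (F2), $\sum_jQ(H_j\cap\operatorname{int}K)<2\eta$. Enlarge each $H_j$ slightly to an open halfplane $G_j$ whose boundary meets $\operatorname{int}K$, in such a way that
$$\sum_{j=1}^kQ(G_j\cap\operatorname{int}K)<2\eta.\tag{B.3}$$

For large $n$, a bad halfplane $G$ meets $K$ and misses $O$, so its boundary meets $\operatorname{int}K$. We claim that, for large $n$, also $G\cap K\subset G_j$ for some $j$.

Otherwise there are halfplanes $G^i=\{y:u_i^\top y>a_i\}$ violating the claim, with unit vectors $u_i$, with $Q(G^i)\to0$, and with $(u_i,a_i)\to(u,a)$. By Fatou's lemma, $Q\{u^\top y>a\}=0$, so $K\subset\{u^\top y\le a\}$. All limit points of the sets $G^i\cap K$ then lie in the face $K\cap\{u^\top y=a\}$. This face lies in one open set $G_j$. By compactness, $G^i\cap K\subset G_j$ for large $i$, a contradiction.

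*3. Covering along the boundary.* Fix $j$ and a large $n$. Let $U_j$ be the union of the open arcs $G\cap\partial K$, over all bad $G$ with $G\cap K\subset G_j$. These arcs are subintervals of the arc $G_j\cap\partial K$.

A compact subset of $U_j$ is covered by finitely many of these intervals. In a minimal such cover, no point lies in more than two intervals. By (F2), the corresponding halfplanes cover each point of $K$ at most four times. Then (B.2) and inner regularity give
$$R_n(U_j)\le12\lambda_n/\rho.$$

Let $J$ be one of the countably many components of $U_j$. It is an open arc. By (F1), both $J$ and $\partial K\setminus J$ have convex hulls with interior points, since they contain a bad arc and $\partial K\setminus G_j$ respectively. The chord joining the endpoints of $J$ therefore crosses $\operatorname{int}K$. Hence $J=G_J\cap\partial K$ for an open halfplane $G_J$.

By (F1), $G_J\cap K\subset G_j$, and $G_J$ contains $G\cap K$ whenever $G\cap\partial K\subset J$. The components are disjoint, so (F2) gives
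$$\sum_JR_n(G_J)\le R_n(U_j)+2R_n(G_j\cap\operatorname{int}K).$$

Over all $j$ and $J$, the halfplanes $G_J$ cover $E_n\cap K$. By (2.1),
$$\kappa_{R_n}(E_n)\le\frac{12k\lambda_n}\rho+2\sum_{j=1}^kR_n(G_j\cap\operatorname{int}K).$$
By (B.1), $R_n(G_j\cap\operatorname{int}K)\to2Q(G_j\cap\operatorname{int}K)$. Step 1 and (B.3) now give $\limsup_n\kappa_{R_n}(E_n)\le8\eta$, and $\eta$ is arbitrary. ∎

## C Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $A=\mathbb R^d\setminus\widehat K_n$. This set is open, and $D(x|Q_n,\mu)=0$ for all $x\in A$ and all $\mu$.

Take $\nu\preceq Q$ with $\nu(A)>0$, and $0<t<h_0$. Choose $o\in\operatorname{ri}K$ with $h(o)\ge t$ and $\nu\{o\}=0$. Take a compact set $S\subset(A\cap K)\setminus\{o\}$ with $a=\nu(S)>0$.

Write $x^{(r)}=(1-r)x+ro$. Choose $\delta\in(0,1/2)$ such that $x^{(r)}\in A$ for all $x\in S$ and $0\le r\le2\delta$. The set
$$B=\{x^{(r)}:x\in S,\ \delta\le r\le1\}$$
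is a compact subset of $\operatorname{ri}K$. So $h\ge s$ on $B$ for some $s>0$.

Fix $\varepsilon>0$. By the Glivenko–Cantelli theorem, there are $x_1,\dots,x_m\in S$ whose empirical measure is within $\varepsilon$ of $\nu|_S/a$ on every halfspace. Let $L_i$ be the segment $[x_i^{(2\delta)},x_i^{(\delta)}]\subset A$.

Define a polygonal curve $\mathcal C$ in $B$ as follows. For each $i$ in turn, it goes straight from $o$ to $L_i$, runs back and forth in $L_i$ for a total length $M$, and returns straight to $o$. Take $M$ so large that the trips from and to $o$ make up less than a fraction $\varepsilon$ of the length. Then $\mu_{\mathcal C}(A)\ge1-\varepsilon$, so $D_n(\mathcal C)\le\varepsilon$.

Let $y\in S_{\mathcal C}$ and $H=H_{u,y}$, so that $Q(H)\ge s$. If $o\in H$, then $Q(H)/\mu_{\mathcal C}(H)\ge t$. If $o\notin H$, then $H$ can meet $L_i$ only when $x_i\in H$. In that case
$$\mu_{\mathcal C}(H)\le\nu(H)/a+2\varepsilon\le Q(H)\,(1/a+2\varepsilon/s).$$
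Consequently
$$\Delta_n\ge\min\{t,(1/a+2\varepsilon/s)^{-1}\}-\varepsilon.$$
Let $\varepsilon\to0$, then $a\uparrow\nu(A)$ and $t\uparrow h_0$. Taking the supremum over $\nu$ proves the first inequality.

If the observed curves lie in $\operatorname{ri}K$, then $\widehat K_n$ is a compact subset of $\operatorname{ri}K$. Hence $W_t\subset A$ for small $t$, and $\kappa_Q(A)\ge\kappa_0$. The equivalences follow from this and Theorem 3.1(c). ∎

*Proof of Theorem 3.3.* Fix $x\notin N$. If $h(x)>0$, then (A.1) gives
$$|D(x|Q_n,\mu_{\mathcal C})-D(x|Q,\mu_{\mathcal C})|\le\epsilon_n/h(x)\to0\quad\text{almost surely}.$$
If $h(x)=0$, then some $H_{u,x}$ is $Q$-null. It is almost surely $Q_n$-null for all $n$, so both point depths vanish.

By Fubini's theorem, almost surely the point depths converge for $\mu_{\mathcal C}$-almost every $x$. Bounded convergence finishes the proof. ∎

## D Proofs of the Rates

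*Proof of Theorem 3.4(a).* Put $\psi=\phi\circ\kappa$ and $t_j=2^j(\log n)/n$. Let $J\ge0$ be the largest index with $t_J\le1/2$, so that $W_{t_{J+1}}=\mathbb R^d$.

On $W_{t_{j+1}}\setminus W_{t_j}$, inequality (A.1) holds with $\rho=r_n(t_j)$. Lemma A.2 therefore gives
$$\Delta_n\le\psi(t_0)+\phi(\kappa_{Q_n}(W_{t_0}))+\sum_{j=0}^Jr_n(t_j)\,\psi(t_{j+1}).$$
By Lemmas A.1 and A.3 and the concavity of $\phi$,
$$\mathbb E\Delta_n\le2\psi(t_0)+c_d\sum_{j=0}^J\psi(t_{j+1})\sqrt{\frac{\log(e/t_j)}{nt_j}}.$$

The function $\psi$ is nondecreasing and equals $1$ on $(1/2,1]$. Also, $\log(e/t_1)/(nt_0)$ is bounded below by a positive absolute constant. So each term is at most $c_dn^{-1/2}$ times the integral of $\psi(t)\sqrt{\log(e/t)}\,t^{-3/2}$ over a suitable interval. We use $[t_0,t_1]$ for the first term, $[t_{j+1},t_{j+2}]$ for $j<J$, and $[1/2,1]$ for $j=J$. These intervals lie in $[t_0,1]$ and overlap at most twice, apart from endpoints. ∎

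*Proof of Theorem 3.4(b).* Cut $\mathcal X_i$ into $m$ consecutive arcs of equal length, and keep the arc whose parameter interval contains $T_i$. The law $P_m$ of this arc satisfies $Q_{P_m}=Q$. As $m\to\infty$, the $i$th arc shrinks to $Y_i$.

Let $\nu\preceq Q$. By Theorem 3.2, $\Delta_n\ge h_0\,\nu(\widehat K_n^c)$ under $P_m$. A point outside $\Pi_n=\operatorname{conv}(Y_1,\dots,Y_n)$ lies outside $\widehat K_n$ for all large $m$. Fatou's lemma gives
$$M_n(Q)\ge h_0\,\mathbb E\,\nu(\Pi_n^c)\ge h_0(1-1/n)^n\,\nu(W_{1/n})\ge\tfrac14h_0\,\nu(W_{1/n}).$$
The middle inequality is the usual wet-part estimate (Bárány et al., 2020): a point of $W_{1/n}$ lies in a halfspace of mass less than $1/n$, which the whole sample misses with probability at least $(1-1/n)^n$. Take the supremum over $\nu$.

Now let $d\ge2$ and let $Q$ have a density. Then $h$ is continuous and its defining infimum is attained. Fix $x\in\operatorname{int}K$ and $H=H_{u,x}$ with $Q(H)=h(x)\in(0,1/2]$.

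For a segment $\mathcal C\subset\partial H$, we have $D_n(\mathcal C)\le Q_n(H)$ and $D(\mathcal C|P_m)\ge\int h\,d\mu_{\mathcal C}$. Shrinking the segment to $x$ gives $\Delta_n\ge(Q(H)-Q_n(H))_+$.

As $m\to\infty$, $Q_n(H)\to\widehat Q_n(H)$ almost surely, because $Q(\partial H)=0$. Hence $M_n(Q)\ge\mathbb E(Q(H)-\widehat Q_n(H))_+$. This is at least $c\,n^{-1/2}$, since $n\widehat Q_n(H)$ is binomial with a fixed parameter in $(0,1)$. ∎

*Proof of Corollary 3.5.* Suppose $a\gamma\le Q\le b\gamma$, with $\gamma$ log-concave and $a>0$. Then $W_t\subset\{h_\gamma\le t/a\}$. The cap covering theorem and (2.1) give $\kappa(t)=O(t^\alpha)$ with $\alpha=2/(d+1)$.

The integrand in Theorem 3.4(a) is then $O(t^{\alpha-3/2}\log^{3/2}(e/t))$. Integrating gives the three bounds, with constants that depend on $P$ only through $Q$.

The uniform distribution on a ball is of the form $Q_P$: take the chord of a fixed direction through a uniform point. A cap of small height $r$ has volume of order $r^{(d+1)/2}$. Hence $\kappa(t)\ge Q(W_t)\ge c\,t^{2/(d+1)}$ for small $t$. Theorem 3.4(b) now gives $M_n(Q)\ge c'\max\{n^{-1/2},n^{-2/(d+1)}\}$. ∎
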